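\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\begin{document}
\begin{frontmatter}

\title{On the Zero Dynamics of Polynomially Flat Two-Input Systems and Applications to the Construction of Flat Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-input systems that are polynomially flat, meaning that a flat output and its parameterizing map are both polynomial. We prove that a polynomial output $h$, which may involve arbitrarily many input derivatives, is a component of such a flat output if and only if its zero dynamics $h=0$ is polynomially flat. This is a differential Abhyankar--Moh--Suzuki theorem for constraints given by one equation. It even suffices that the zero dynamics is linearly controllable along all its complex trajectories, and that a dense set of them is parameterized polynomially by one free function, injectively or not. The proof constructs the missing component. Without controllability, an irreducible $h$ over $\mathbb{C}$ with a bijective polynomial parameterization takes the form $v^i-w^j$ in a suitable flat output $(v,w)$.
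\end{abstract}

\end{frontmatter}

\section{Introduction}
A control system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)
\end{equation}
is flat if its trajectories are freely parameterized by an output and finitely many of its derivatives \citep{FLMR95}. Usually this holds only locally and away from singularities. We consider polynomial systems with two inputs for which both the flat output and the parameterizing map are polynomial, so that the parameterization holds along every trajectory. We call such systems polynomially flat.

For two inputs, a flat output is largely governed by one of its components. \cite{GKS19} take a derivative of one component of an $(x,u)$-flat output as a new input, and prove that prolonging this input linearizes the system. This has led to methods that guess one component and then compute the other \citep{GKS24,HGS25}. See \cite{NRL25} for successive prolongations and \cite{HGS26} for more inputs. These methods work at generic points and examine a candidate $h$ on an open set, that is, on a whole family of its level sets.

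We ask whether a single level set is enough. If $(h,g)$ is a flat output, the zero dynamics $h=0$ is flat with the output $g$. Locally the converse fails. For a flat output $(v,w)$, the function $h=v(1+\dot v)$ has the same zero dynamics as $v$ near the origin. Yet it belongs to no flat output, since prescribing $h$ leaves an uncontrolled differential equation for $v$.

Our main result, Theorem~\ref{thm:main}, is that the global converse holds for polynomially flat systems and polynomial outputs. There is no restriction on the number of states or on the order or degree of $h$. The zero dynamics need not even be known to be flat. Linear controllability along its complex trajectories and a dense polynomial parameterization suffice. Such a parameterization is classically known to give flatness of a single-input system at generic points \citep{Ritt50,CLM89}. Here it gives flatness without singularities, on all level sets at once.

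For equations without derivatives, the result is the theorem of \cite{AM75} and \cite{Suz74} on lines in the plane. We use that theorem in the proof. We also extend the theorem of \cite{ZL83} on cuspidal curves (Corollary~\ref{cor:cusp}). It matters that the constraint is given by one equation: a flat subsystem need not lie on a level set of a flat output component (Appendix~\ref{app:a}). The closest algebraic work we know is \cite{DNU19}, which describes the tame automorphisms of differential polynomial algebras in two variables and finds wild ones for several derivations. As in the classical case, tameness for one derivation is a by-product of the theorem on lines.

Two ideas of the proof are borrowed. From \cite{G-B81} we take the comparison of two copies of a system driven by the same input. From \cite{GKS19} we take the device of making one output component an input and counting the remaining states. Sections~\ref{se:not} and~\ref{se:pre} contain definitions and standard facts, Section~\ref{se:main} the main results, and Section~\ref{se:app} their consequences.

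\section{Notation}\label{se:not}
Let $K$ be a field of characteristic zero with a derivation $D$, and let $\bar K$ be its algebraic closure. Time-invariant systems correspond to $K=\mathbb R$ or $\mathbb C$, and time-varying ones to fields of meromorphic functions. We write $z_j=D^jz$ and $z_{[j]}=(z_0,\dots,z_j)$, with $z_{[-1]}$ empty. Generated differential algebras and fields are denoted by $K\{\cdot\}$ and $K\langle\cdot\rangle$, and $[h]$ is the differential ideal generated by $h$.

A differential polynomial is \emph{nonconstant} if it is not in $K$. Elements of $K$ have order $-1$. An element $\gamma$ of a differential extension field is \emph{free} if $\gamma_0,\gamma_1,\dots$ are algebraically independent over $K$. A nonconstant differential polynomial in a free element is free. If $\gamma$ is a zero of a nonzero polynomial of order $k$, then $\trdeg_KK\langle\gamma\rangle\le k$.

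Let $f$ in \eqref{eq:sys} be polynomial over $K$, with $\dim(u)=2$. Then $\R=K[x,u,u_1,\dots]$ is a differential algebra with $Dx=f$. A \emph{polynomial flat output} is a differentially independent pair $(v,w)$ with $\R=K\{v,w\}$. \emph{We assume throughout that one exists.} The \emph{elementary transformations}
\begin{equation}\label{eq:el}
(v,w)\mapsto(w,v),\qquad (v,w)\mapsto(v,cw+s(v)),
\end{equation}
with $0\ne c\in K$ and $s\in K\{v\}$, produce further polynomial flat outputs.

The \emph{zero dynamics} of $h\in\R$ is $\R/[h]$. It is \emph{polynomially flat} if it is isomorphic to a differential polynomial algebra $K\{z\}$. Its \emph{trajectories} are the pairs $\eta\in E^2$ with $h(\eta)=0$, where $E$ is any differential extension field of $K$. For $K=\mathbb R$ this includes complex trajectories.

The linearization along $\eta$ is the row of operators
\[
\ell=\Big(\sum_j\partial_{v_j}h(\eta)D^j,\ \sum_j\partial_{w_j}h(\eta)D^j\Big).
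\]
The zero dynamics is \emph{linearly controllable along $\eta$} if the module $E[D]^2/E[D]\ell$ of its variational system is free of rank one \citep{Fli90}. Since $E[D]$ is Euclidean, this means that a second row $T$ completes $\ell$ to an invertible matrix over $E[D]$.

A \emph{polynomial parameterization} of $h=0$ is a pair $\varphi=(p,q)\in K\{z\}^2\setminus K^2$ with $h(\varphi)=0$. Let $I(\varphi)\subset\R$ be the prime ideal of all polynomials vanishing at $\varphi$. We call $\varphi$ \emph{dense} if $I(\varphi)$ vanishes on every trajectory of the zero dynamics. This holds, for instance, if every trajectory has the form $\varphi(\gamma)$. Flatness, controllability and density do not depend on the choice of $(v,w)$.

\section{Preliminaries}\label{se:pre}
We recall the general solution of a differential polynomial from Chapter~II of \cite{Ritt50}.

\begin{lem}\label{lem:ritt}
Let $h$ be an irreducible differential polynomial which has order $k\ge0$ in the variable $w$, and put $S=\partial_{w_k}h$. Then
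\[
P(h)=\{g: S^eg\in[h]\text{ for some }e\}
\]
is a prime differential ideal, independent of the chosen variable. It contains no nonzero polynomial of order less than $k$ in $w$. Its elements of order $k$ in $w$ are multiples of $h$.
\end{lem}

In particular, every nonconstant differential polynomial has a zero in some extension field. We call a parameterization $\varphi$ \emph{generic} if $h$ is irreducible and $I(\varphi)=P(h)$. This property is preserved by \eqref{eq:el}: for the first transformation by the lemma, and for the second because it preserves $k$ and, up to a factor in $K$, also $S$.

If $h$ is irreducible, every dense $\varphi$ is generic. Indeed, density gives $I(\varphi)\subset P(h)$. Hence $S\notin I(\varphi)$, and primality of $I(\varphi)$ gives the other inclusion.

\begin{lem}\label{lem:ams}
Let $Y\in K[v,w]$ be irreducible. Suppose that the curve $Y=0$ is smooth over $\bar K$ and contains a nonconstant polynomial curve defined over $K$. Then $Y$ is a component of a polynomial automorphism of the plane, and this automorphism is a product of elementary transformations.
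\end{lem}
\begin{pf}
The ring $C=K[v,w]/(Y)$ is normal and embeds in a polynomial ring $K[t]$. By the polynomial form of L\"uroth's theorem, its fraction field is $K(\theta)$ with $\theta\in K[t]$. Thus $C\subset K(\theta)\cap K[t]=K[\theta]$. Since $\theta$ is integral over $C$, we get $C=K[\theta]$. By \cite{AM75}, a polynomial $Y$ with $K[v,w]/(Y)\cong K[\theta]$ is a component of an automorphism. By \cite{Jung42} and \cite{vdK53}, every automorphism of the plane is a product of transformations \eqref{eq:el} with $s\in K[v]$.\hfill$\square$
\end{pf}

The following two existence statements are proved in Appendix~\ref{app:b}.

\begin{lem}\label{lem:ex}
(a) Let $M\subset N$ be differential fields with $\trdeg_MN<\infty$. There is a differential $M$-embedding $\iota$ of $N$ into an extension of $N$ such that $N$ and $\iota N$ are algebraically independent over $M$. For a given $c\in N\setminus M$ one can achieve $\iota c\ne c$.

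(b) Let $B=L[p_1,p_2,\dots]$ be a polynomial ring over a field $L\supset K$, with a derivation such that $Dp_j=p_{j+1}$ and $DL\subset L[p_1]$. Every $G\in B\setminus L$ is sent to zero by a differential homomorphism from $B$ to a differential field.
\end{lem}

\section{Main results}\label{se:main}
We first study pairs of parameters that give the same trajectory. We then use the resulting restrictions to lower the order of a parameterization by elementary transformations, and finally characterize the components of flat outputs.

\subsection{Coincidences of a parameterization}
A \emph{coincidence} of $\varphi$ is a pair $(\gamma,\tilde\gamma)$ in a differential extension field with $\varphi(\gamma)=\varphi(\tilde\gamma)$. It is \emph{free} if one, and hence each, of its members is free. It is a \emph{specialization} of $(\zeta,\tilde\zeta)$ if every differential polynomial over $K$ that vanishes at $(\zeta,\tilde\zeta)$ vanishes at $(\gamma,\tilde\gamma)$.

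We call $\varphi$ \emph{unobstructed} if every coincidence is a specialization of a free one. If $\varphi$ is injective on every extension field, it is unobstructed, because $(\gamma,\gamma)$ is a specialization of $(z,z)$. Controllability has the same effect.

\begin{lem}\label{lem:def}
Let $\varphi$ be a polynomial parameterization of $h=0$, and let the zero dynamics be linearly controllable along all trajectories $\varphi(\gamma)$. Then:

(a) $\varphi$ is unobstructed.

(b) If $p\notin K$, then $h(c,w)\ne0$ in $\bar K\{w\}$ for all $c\in\bar K$.
\end{lem}
\begin{pf}
Let $\eta=\varphi(\gamma)$ with $\gamma\in E$, and let $T$ complete the linearization $\ell$ along $\eta$. We use power series in a parameter $t$, with $Dt=0$, over an extension of $E$. They have the following uniqueness property.

(U) Two power series solutions of $h=0$ with constant term $\eta$ and the same image under $T$ are equal.

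Indeed, the lowest nonzero coefficient $\delta$ of their difference would satisfy $\ell\delta=0$ and $T\delta=0$, which forces $\delta=0$.

(a) Suppose that also $\varphi(\tilde\gamma)=\eta$ with $\tilde\gamma\in E$, and define
\[
\tau(z)=T(\varphi(\gamma+z)-\eta),\quad
\tilde\tau(z)=T(\varphi(\tilde\gamma+z)-\eta).
\]
These elements of $E\{z\}$ have no constant term. They are nonzero, since otherwise (U), applied to $\eta$ and $\varphi(\gamma+tz)$ or $\varphi(\tilde\gamma+tz)$, would make $\varphi$ constant. Let $\rho,\tilde\rho$ be their lowest homogeneous parts, of degrees $e,\tilde e\ge1$.

Take $\tilde\varepsilon$ free over $E$, and solve $\rho(\varepsilon)=\tilde\rho(\tilde\varepsilon)$ in an extension field. The right-hand side is free over $E$, so $\varepsilon$ is free over $E$ as well. Hence the linearization $\Lambda$ of $\rho$ at $\varepsilon$ is a nonzero operator. Consider the equation
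\begin{equation}\label{eq:lift}
\tau\big(t^{\tilde e}(\varepsilon+t\varepsilon^{[1]}+t^2\varepsilon^{[2]}+\cdots)\big)=\tilde\tau(t^e\tilde\varepsilon)
\end{equation}
with unknown coefficients $\varepsilon^{[j]}$. It holds at the lowest power $t^{e\tilde e}$. At the power $t^{e\tilde e+j}$ it prescribes $\Lambda\varepsilon^{[j]}$ in terms of earlier coefficients. These linear differential equations can be solved successively in extension fields.

Let $\zeta$ be $\gamma$ plus the argument of $\tau$ in \eqref{eq:lift}, and put $\tilde\zeta=\tilde\gamma+t^e\tilde\varepsilon$. By (U), $\varphi(\zeta)=\varphi(\tilde\zeta)$. The element $\tilde\zeta$ is free, and setting $t=0$ specializes $(\zeta,\tilde\zeta)$ to $(\gamma,\tilde\gamma)$.

(b) Suppose that $h(c,w)=0$, and choose $\gamma$ with $p(\gamma)=c$. Along $\varphi(\gamma)$ the second entry of $\ell$ vanishes. By controllability the first entry is a unit, so we may take $T=(0,1)$. Applying (U) to $\varphi(\gamma+tz)$ and $(c,q(\gamma+tz))$ gives $p(\gamma+tz)=c$. This contradicts $p\notin K$.\hfill$\square$
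\end{pf}

Now let $\varphi=(p,q)$ be generic, and let $p$ have order $a\ge0$. We regard $z_{[a-1]}$ as a state and introduce $p$ as a new input in place of $z_a$. With $\sigma=\partial_{z_a}p$, we have $p_j=\sigma z_{a+j}+\text{terms of lower order}$ for $j\geq1$. Thus $p_1,p_2,\dots$ are algebraically independent over $K(z_{[a]})$, and there is a unique expansion
\begin{equation}\label{eq:exp}
q=\sum_\mu c_\mu\,\mu,\qquad c_\mu\in K[z_{[a]},1/\sigma],
\end{equation}
where $\mu$ runs over the monomials in $p_1,p_2,\dots$. Moreover, $z_{[a-1]}$ is a transcendence basis of $K\langle z\rangle$ over $K\langle p\rangle$.

Since $p$ is free, $h$ has some order $k\ge0$ in $w$. Lemma~\ref{lem:ritt} gives $\trdeg_{K\langle p\rangle}K\langle p,q\rangle=k$, and therefore
\begin{equation}\label{eq:count}
\trdeg_{K\langle p,q\rangle}K\langle z\rangle=a-k.
\end{equation}

\begin{lem}\label{lem:co}
Let $\varphi$ be generic and unobstructed, with $a\geq0$. Every coincidence $(\gamma,\tilde\gamma)$ satisfies:

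(a) if $\sigma(\gamma)\sigma(\tilde\gamma)\ne0$, then $c_\mu(\gamma)=c_\mu(\tilde\gamma)$ for all $\mu$;

(b) $\trdeg_KK(\gamma_{[a-1]},\tilde\gamma_{[a-1]})\le2a-k$.
\end{lem}
\begin{pf}
Both statements pass to specializations, so it suffices to treat a free coincidence. Put $\pi=p(\gamma)=p(\tilde\gamma)$ and $F=K(\gamma_{[a-1]},\tilde\gamma_{[a-1]})$. As $\gamma$ and $\tilde\gamma$ are free, $\gamma_a$ and $\tilde\gamma_a$ are algebraic over $F(\pi)$.

We claim that $\pi_0,\pi_1,\dots$ are algebraically independent over $F$. Otherwise some $\pi_r$ is algebraic over $M=F(\pi_{[r-1]})$. Then the derivatives of all generators of $M$ are algebraic over $M$. The relative algebraic closure of $M$ is therefore a differential field of finite transcendence degree over $K$. It contains the free element $\gamma$, which is impossible.

By the claim, we may compare coefficients in the expansions \eqref{eq:exp} of $q(\gamma)=q(\tilde\gamma)$. This gives (a). The claim also gives
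\[
\trdeg_KF\le\trdeg_{K\langle\pi\rangle}K\langle\gamma,\tilde\gamma\rangle .
\]
Adjoining $\gamma$ to $K\langle\pi\rangle$ contributes $a$ to the right-hand side. Since $K\langle\gamma\rangle$ contains $\varphi(\tilde\gamma)$, adjoining $\tilde\gamma$ contributes at most $a-k$ by \eqref{eq:count}. This gives (b).\hfill$\square$
\end{pf}

\subsection{Reduction by elementary transformations}
The next theorem identifies the only obstacle to removing all derivatives from $h$.

\begin{thm}\label{thm:red}
Let $h\in\R$ be irreducible, and let $h=0$ have a generic, unobstructed polynomial parameterization $(p,q)$. Then finitely many elementary transformations lead to a flat output $(v,w)$ in which one of the following holds:

(i) $h\in K[v,w]$;

(ii) $p\notin K$, and $h(c,w)=0$ in $\bar K\{w\}$ for some $c\in\bar K$.
\end{thm}
\begin{pf}
Elementary transformations preserve the hypotheses. We use induction on the sum of the orders $a$ of $p$ and $b$ of $q$.

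If $p,q$ are algebraically dependent over $K$, then $P(h)$ contains a nonzero element of $K[v,w]$, and (i) holds by Lemma~\ref{lem:ritt}. So let $p,q$ be algebraically independent. After a swap we have $0\le a\le b$. Steps 1 and 2 treat the case $b>a$, and Step 3 the case $b=a$.

\emph{Step 1: $c_\mu\in K(p)$ for every $\mu\ne1$.}
Suppose that $c_\mu\notin K(p)$ for some $\mu\ne1$. Since $K(z_{[a]})\cap K\langle p\rangle=K(p)$, we have $c_\mu\notin K\langle p\rangle$. Apply Lemma~\ref{lem:ex}(a) to $K\langle p\rangle\subset K\langle z\rangle$ and $c_\mu$, and put $\tilde z=\iota z$.

Let $L=K(z_{[a]},\tilde z_{[a]})$. This field is algebraic over $K(p,z_{[a-1]},\tilde z_{[a-1]})$, so $p_1,p_2,\dots$ are algebraically independent over it. Furthermore, $DL\subset L[p_1]$. In
\[
G=q(z)-q(\tilde z)\in L[p_1,p_2,\dots]
\]
the monomial $\mu$ has the nonzero coefficient $c_\mu-\iota c_\mu$. By Lemma~\ref{lem:ex}(b), a differential homomorphism to a field sends $G$ to zero. It maps $(z,\tilde z)$ to a coincidence $(\gamma,\tilde\gamma)$. Being injective on the field $L$, it gives $\sigma(\gamma)\sigma(\tilde\gamma)\ne0$ and $c_\mu(\gamma)\ne c_\mu(\tilde\gamma)$. This contradicts Lemma~\ref{lem:co}(a).

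\emph{Step 2: the case $r=b-a\ge1$.}
The highest variable in \eqref{eq:exp} is $p_r$. By Step~1,
\[
s=\partial_{p_r}q\in K(p)[p_1,\dots,p_r].
\]
If $s\in K\{p\}$, subtract from $q$ a polynomial antiderivative of $s$ with respect to $p_r$. This elementary transformation lowers $b$, and the induction hypothesis applies.

Otherwise write $s=U(p_{[r]})/Q(p)$ in lowest terms, and let $c\in\bar K$ be a root of $Q$. Then $U|_{v_0=c}\ne0$. We prove (ii) for this $c$.

Differentiate the identity $h(p,q)=0$, which holds in $K(z_{[a]})[p_1,p_2,\dots]$, with respect to $p_{r+k}$. Among $q_0,\dots,q_k$ only $q_k$ contains this variable, and $\partial_{p_{r+k}}q_k=s$. Hence the left-hand side of
\begin{equation}\label{eq:div}
Q(v)\,\partial_{v_{r+k}}h+U(v_{[r]})\,\partial_{w_k}h=Hh
\end{equation}
vanishes at $\varphi$. Its order in $w$ is at most $k$, so by Lemma~\ref{lem:ritt} equation \eqref{eq:div} holds with some polynomial $H$.

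Setting $v_0=c$ in \eqref{eq:div} and comparing degrees in $w_k$ shows that $h|_{v_0=c}$ does not contain $w_k$. So $h(c,w)$ is either zero, which is (ii), or a nonzero polynomial of order less than $k$. Suppose the latter.

Choose an irreducible factor of $p-c$ over $\bar K$ that contains $z_a$. By Lemma~\ref{lem:ritt}, it has a zero $\gamma$ such that $\gamma_{[a-1]}$ is a transcendence basis of $N=\bar K\langle\gamma\rangle$ over $\bar K$. We have $h(c,q(\gamma))=0$. For $k=0$ this is already a contradiction. For $k\ge1$ it shows that $M=\bar K\langle q(\gamma)\rangle$ has transcendence degree at most $k-1$ over $\bar K$.

Apply Lemma~\ref{lem:ex}(a) to $M\subset N$. Then $\gamma$ and $\tilde\gamma=\iota\gamma$ form a coincidence, and
\[
\trdeg_KK(\gamma_{[a-1]},\tilde\gamma_{[a-1]})=2a-\trdeg_{\bar K}M>2a-k.
\]
This contradicts Lemma~\ref{lem:co}(b).

\emph{Step 3: the case $b=a$.}
Since $p,q$ are algebraically independent, $a\ge1$. Also $k\ge1$. Otherwise $q$ would be algebraic over $K\langle p\rangle$, and hence over $K(p)$, because $p_1,p_2,\dots$ are independent over $K(z_{[a]})$.

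Write $\xi=z_{[a-1]}$ and $\nu=z_a$, and let $\tilde\xi,\tilde\nu$ be a second copy of these variables. The equations
\begin{equation}\label{eq:two}
\varphi(\xi,\nu)=\varphi(\tilde\xi,\tilde\nu)
\end{equation}
have no solution $(\nu,\tilde\nu)$ in the algebraic closure of $K(\xi,\tilde\xi)$. Indeed, given a solution, extend $D$ to that field by
\[
D\xi=(z_1,\dots,z_{a-1},\nu),\quad D\tilde\xi=(\tilde z_1,\dots,\tilde z_{a-1},\tilde\nu).
\]
Then $(z,\tilde z)$ is a coincidence for which the transcendence degree in Lemma~\ref{lem:co}(b) equals $2a>2a-k$.

By the Nullstellensatz, the ideal of \eqref{eq:two} contains a nonzero $\Delta\in K[\xi,\tilde\xi]$. Choose $\xi'\in K^a$ such that $\Delta(\xi',\cdot)\ne0$ and $p(\xi',\cdot)$ is nonconstant. The image of the polynomial curve $\nu\mapsto\varphi(\xi',\nu)$ in $\bar K^2$ is closed, so it is the zero set of a nonconstant $A\in K[v,w]$. Every zero of $A(p,q)\in K[\xi,\nu]$ is then a zero of $\Delta(\xi',\xi)$. Thus $A(p,q)$ divides a power of $\Delta(\xi',\xi)$, and
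\[
A(p,q)=\alpha(\xi)
\]
for some $\alpha\in K[\xi]$. It is nonconstant because $p,q$ are algebraically independent.

The polynomial $A$ has finitely many critical values. Choose $\xi''\in K^a$ such that $\lambda=\alpha(\xi'')$ is not one of them and $p(\xi'',\cdot)$ is nonconstant. Let $Y=0$ be the irreducible equation of the curve $\nu\mapsto\varphi(\xi'',\nu)$. Then $Y$ divides $A-\lambda$, so this curve is smooth. By Lemma~\ref{lem:ams}, some pair $(Y,Y')\in K[v,w]^2$ is reached by elementary transformations.

Now $Y(p,q)$ divides the nonzero polynomial $\alpha(\xi)-\lambda$, so its order is less than $a$. The order of $Y'(p,q)$ is at most $a$. The sum of the orders has decreased, which completes the induction.\hfill$\square$
\end{pf}

\subsection{Components of flat outputs}
\begin{thm}\label{thm:main}
Let the two-input system \eqref{eq:sys} have a polynomial flat output $(v,w)$. For $h\in\R$, the following are equivalent.

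(a) $h$ is a component of a polynomial flat output.

(b) The zero dynamics of $h$ is polynomially flat.

(c) The zero dynamics of $h$ is linearly controllable along all its trajectories and has a dense polynomial parameterization.

(d) $h$ is a component of a flat output obtained from $(v,w)$ by finitely many elementary transformations.
\end{thm}
\begin{pf}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate.

Assume (b). An isomorphism $\R/[h]\cong K\{z\}$ defines a parameterization with $I(\varphi)=[h]$, which is dense. It also identifies the variational module along each trajectory with the free module $E[D]\,\mathrm dz$. This gives (c).

Assume (c), and let $\varphi=(p,q)$ be dense. Controllability gives $h\ne0$. The prime ideal $I(\varphi)$ contains an irreducible factor $h'$ of $h$, and by density $h'$ vanishes on all trajectories. Suppose that $h=h'h''$ with $h''\notin K$. At a zero of $h''$ both factors vanish, so $\ell=0$ there, contrary to controllability. Hence $h$ is irreducible and $\varphi$ is generic.

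By Lemma~\ref{lem:def}(a), Theorem~\ref{thm:red} applies. Its case (ii) is excluded by Lemma~\ref{lem:def}(b). So we may assume that $h\in K[v,w]$. Every zero of $h$ in $\bar K^2$ is a trajectory, along which $\ell$ is the gradient of $h$. The curve $h=0$ is therefore smooth. Restricting $(p,q)$ to a general line over $K$ in the space of the variables $z_j$ gives a nonconstant polynomial curve in it. Lemma~\ref{lem:ams} yields (d).\hfill$\square$
\end{pf}

Appendix~\ref{app:a} shows that none of the words ``controllable'', ``dense'' and ``polynomial'' can be removed from (c). For bijective parameterizations we can also describe what happens without controllability. Here \emph{bijective} means that $\varphi$ is injective on every extension field, and that every trajectory equals $\varphi(\gamma)$ for some $\gamma$ in an extension field.

\begin{cor}\label{cor:cusp}
Let $K=\mathbb C$, and let $h\in\R$ be irreducible. If $h=0$ has a bijective polynomial parameterization, then elementary transformations lead to a flat output in which $h$ is a constant multiple of $v^i-w^j$, with coprime $i,j\ge1$.
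\end{cor}
\begin{pf}
The parameterization is dense and unobstructed, so Theorem~\ref{thm:red} applies. In case (ii), the pair $(c,\varepsilon)$ with $\varepsilon$ free is a trajectory, and hence equals some $\varphi(\gamma)$. But $p(\gamma)=c$ implies that $\gamma$ is not free, and then neither is $q(\gamma)=\varepsilon$. So case (i) holds.

Restricted to $z\in\mathbb C$, the parameterization is an injective polynomial map into the irreducible plane curve $h=0$. It is proper and surjective, so this curve is homeomorphic to $\mathbb C$. By \cite{ZL83}, a polynomial automorphism takes every such curve to $v^i=w^j$ with coprime $i,j\geq1$. As in Lemma~\ref{lem:ams}, that automorphism is a product of elementary transformations.\hfill$\square$
\end{pf}

\section{Application}\label{se:app}
Suppose that $h$ is an output to be controlled, and that its zero dynamics satisfies condition (c). The proof of Theorem~\ref{thm:red} constructs the missing component from the parameterization $(p,q)$. If the orders of $p$ and $q$ differ, one performs the subtraction of Step~2. Its denominator is guaranteed to cancel. If the orders agree, one applies the plane automorphism of Step~3. When $p,q$ have become algebraically dependent, Lemma~\ref{lem:ams} finishes the construction. Applying the same transformations to $(v,w)$ gives a polynomial flat output $(h,g)$.

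Thus information about the single reference $h=0$ solves the motion planning problem for all references.

\begin{cor}
Let \eqref{eq:sys} be a polynomially flat two-input system over $\mathbb R$, and let $h$ satisfy (b) or (c) of Theorem~\ref{thm:main}. There is a $g\in\R$ with the following property. For all smooth real functions $h^d,g^d$ on an interval, exactly one smooth trajectory on that interval satisfies $h=h^d$ and $g=g^d$. Its state and input are fixed polynomials in $h^d$, $g^d$ and their derivatives.
\end{cor}
\begin{pf}
Take a polynomial flat output $(h,g)$. The identities expressing $\R=\mathbb R\{h,g\}$ are polynomial, so they hold along all smooth functions.\hfill$\square$
\end{pf}

The theorem also applies to any single-input system given by one polynomial input-output equation $h(v,w)=0$. Such a system is a zero dynamics of the two integrators $(\dot v,\dot w)=u$, so the assumption on the ambient system holds automatically.

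\begin{cor}
For $h\in K\{v,w\}$, the system $h=0$ is polynomially flat if and only if it is linearly controllable along all its trajectories and has a dense polynomial parameterization. The equations with this property are exactly those obtained from $v=0$ by elementary transformations.
\end{cor}

\begin{rem}
Any two polynomial flat outputs are related by elementary transformations. Indeed, for a flat output $(h,g)$ we may assume $h=v$ by (a)$\Rightarrow$(d). Then $K\{v,g\}=K\{v,w\}$. Comparing first orders and then degrees in $w$ gives $g=cw+s(v)$ with $0\neq c\in K$.
\end{rem}

\section{Conclusion}
For a polynomially flat two-input system, the zero dynamics alone decides whether a polynomial output belongs to a polynomial flat output. Linear controllability and a dense polynomial parameterization of the zero dynamics are necessary and sufficient, and they lead to a construction of the second component. The result presupposes that the two-input system is polynomially flat, and it does not provide a test for that property. We leave open whether (b) implies (a) for more inputs. For outputs without derivatives, that question is closely tied to the Abhyankar--Sathaye problem on hyperplanes in affine space.

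\appendix
\section{Examples}\label{app:a}
In all examples $K=\mathbb R$.

\subsubsection{Example 1.}
Consider $h=w+(v+w^2)(\dot v+2w\dot w)$ with the non-injective parameterization
\[
(p,q)=(z^2-4z^6\dot z^2,\ -2z^3\dot z).
\]
Both components have order one. For fixed $z\neq0$ they trace the curve $v+w^2=z^2$, so Step~3 gives $Y=v+w^2$ up to a constant. In the flat output $(Y,w)$ the parameterization is $(z^2,-2z^3\dot z)$, that is, $q=-p\dot p$. Step~2 replaces $w$ by $w+Y\dot Y=h$. Thus $(Y,h)$ is a polynomial flat output, with $w=h-Y\dot Y$ and $v=Y-w^2$.

\subsubsection{Example 2.}
Case (ii) of Theorem~\ref{thm:red} occurs even for a flat subsystem. Let
\[
(p,q)=(z^2,\ z+z^2\dot z^4),\qquad \beta=\dot p/2=z\dot z .
\]
Then $\kappa=pq-\beta^4=z^3$ and $\ddot\kappa/3=z(\dot\beta+\dot z^2)$. Squaring the last identity gives
\[
z=q-(\ddot\kappa/3)^2+p\dot\beta^2+2\beta^2\dot\beta .
\]
Hence $\R/I(\varphi)\cong K\{z\}$. The parameterization is generic for the irreducible polynomial
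\[
h=(vw-\dot v^4/16)^2-v^3,
\]
which vanishes identically on $v=0$.

Suppose that a component $g$ of a polynomial flat output vanished at $\varphi$. The other component would take a free value at $\varphi$, so $P(g)=[g]=I(\varphi)=P(h)$. By Lemma~\ref{lem:ritt}, $g$ would be a constant multiple of $h$. This is impossible, because the linearization of $h$ vanishes at the origin. So this flat subsystem lies on no level set of a flat output component. By Theorem~\ref{thm:main}, its differential ideal cannot be generated by one element.

\subsubsection{Example 3.}
Each part of condition (c) is needed.

The cusp $v^3-w^2$ has the dense parameterization $(z^2,z^3)$, but it is not linearly controllable at the origin.

The equation $\dot v-1-vw=0$ has the bijective rational parameterization $(z,(\dot z-1)/z)$, $z\ne0$. It is linearly controllable along all trajectories, since $v\ne0$ on them. Setting all derivatives to zero turns a polynomial flat output into an automorphism of the plane. As $1+vw$ is not a component of such an automorphism, (a) fails.

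Finally, $h=w+v\dot w^2$ has the polynomial parameterization $(z,0)$ and the linearization $\ell=(\dot w^2,\,1+2v\dot wD)$. Along each trajectory one entry of $\ell$ is a unit, so it is linearly controllable. The parameterization is not dense, since $(v,w)=(-t,t)$ with $\dot t=1$ is a trajectory. For a component of a polynomial flat output every polynomial parameterization is dense, so (a) fails again.

\section{Proof of Lemma \ref{lem:ex}}\label{app:b}
(a) Choose a transcendence basis $\xi$ of $N$ over $M$, containing $c$ if $c$ is transcendental over $M$. Let $\tilde\xi$ be new indeterminates, and let $N'$ be an algebraic closure of $N(\tilde\xi)$. The assignment $\xi\mapsto\tilde\xi$ extends to an $M$-embedding $\iota:N\to N'$. If $c$ is algebraic over $M$, then $\xi$ remains independent over $M(c)$, and we may prescribe $\iota c$ to be another conjugate of $c$. In either case $\iota c\ne c$.

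Extend $D$ from $N$ to $N'$ by $D\tilde\xi=\iota(D\xi)$. Then $D\iota=\iota D$ holds on $M(\xi)$. It holds on $N$ as well, because derivations extend uniquely to algebraic extensions in characteristic zero.

(b) We may replace $G$ by an irreducible factor. Let $p_r$, $r\ge1$, be its highest variable, and let $F$ be the fraction field of $L[p_1,\dots,p_r]/(G)$. The element $S=\partial_{p_r}G$ is nonzero in $F$. For $j\ge1$ we have
\[
D^jG-Sp_{r+j}\in L[p_1,\dots,p_{r+j-1}].
\]
Values in $F$ can therefore be assigned successively to $p_{r+1},p_{r+2},\dots$ so that all $D^jG$ vanish. Hence $[G]\ne B$. In characteristic zero, a minimal prime ideal $\mathfrak p$ over a differential ideal is again differential. For such a $\mathfrak p$ over $[G]$, the map from $B$ to the fraction field of $B/\mathfrak p$ is the required homomorphism.\hfill$\square$

\end{document}
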